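\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rad}{\operatorname{rad}}

\begin{document}

\title{How much penalization does the generalized Bierens maximum test need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Lee, Seo and Song (2025) justify a multiplier bootstrap for an $\ell_1$-penalized Bierens maximum statistic when the number $p$ of instruments is fixed and the search set is compact. We drop both restrictions and find the order of the smallest penalty that guarantees validity. It is $\lambda_{n,p}=\{h(p/\log^2n)\}^{1/2}$, where $h(x)=(1+x)\log(1+x)-x\log x$. We assume stationary, polynomially mixing data, bounded instruments, martingale difference residuals and conditional moment bounds. Above a large multiple of $\lambda_{n,p}$, the bootstrap is uniformly valid for every $p$ and every closed search set containing the origin. Below a small multiple, a true null can be rejected with probability tending to one, provided that the search set contains a large enough box or $\ell_1$-ball, $p$ exceeds a constant, and $\log p\le n/\log^3n$. Thus, on a fixed box $[-a,a]^p$ with $a\ge1$, the unpenalized test tolerates on the order of $\log n$ instruments in the worst case, and a fixed positive penalty raises the order to $\log^2n$. A randomized max-min choice from a grid of valid penalties preserves size and attains the best max-min power on the grid against linearized local alternatives, even if the best penalty is not unique.

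\medskip
\noindent\textbf{Keywords}: conditional moment restrictions, many instruments, penalization, multiplier bootstrap, self-normalized martingales, max-min.
\end{abstract}

\section{Introduction}

Consider a parameter $\theta_0\in\R^d$ that satisfies
\begin{equation}\label{eq:model}
\E[g(X_i,\theta_0)\mid W_i]=0\quad a.s.,
\end{equation}
where $g$ is a known scalar function and $W_i$ is a bounded vector of $p$ instruments. Bierens (1990) weights the residual by $\exp(W_i'\gamma)$ and maximizes the resulting absolute $t$-statistic over $\gamma$ in a set $\Gamma$. Chen, Lee, Seo and Song (2025, CLSS hereafter) subtract a penalty $\lambda\|\gamma\|_1$ before maximizing and select $\lambda$ by estimated max-min local power. Their Theorems 1, 2 and 4 concern the validity of multiplier bootstrap critical values for this test when $p$ is fixed and $\Gamma$ is compact.

The method is meant for many instruments, and for a set $\Gamma$ so large that only the penalty restrains the search. A theory with fixed $p$ and compact $\Gamma$ cannot say whether the penalty succeeds in this, because every $\lambda\ge0$ is then valid. We allow any $p$ and unbounded $\Gamma$, and show that validity is governed by
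\begin{equation}\label{eq:crit}
\lambda_{n,p}:=\sqrt{h\!\left(\frac{p}{\log^2n}\right)},\qquad h(x):=\log(1+x)+x\log(1+1/x).
\end{equation}
This quantity has order $\sqrt{\log\log n}/\log n$ for fixed $p$, order one for $p\asymp\log^2n$, and order $\sqrt{\log p}$ for $p\ge\log^3n$.

Our main result has two halves. Theorem \ref{thm:valid} assumes martingale difference residuals, conditional moment bounds and a polynomial mixing rate. It shows that the bootstrap is uniformly valid once $\lambda$ exceeds a constant multiple of $\lambda_{n,p}$. There is no restriction on $p$, and $\Gamma$ may be any closed set containing zero, including $\R^p$. The theorem also shows that no penalty is needed on an $\ell_1$-ball whose radius is a small multiple of $\log n$, as long as $\log p$ is at most a small power of $n$.

Theorem \ref{thm:fail} shows that the orders of the penalty and of the radius cannot be improved. If the radius is a large multiple of $\log n$ and the penalty is a small multiple of $\lambda_{n,p}$, the size tends to one in an i.i.d.\ design with bounded homoskedastic errors. This holds whenever $p$ exceeds a constant and $\log p\le n/\log^3n$.

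We also treat a data-driven penalty. The size claim in Theorem 4 of CLSS needs a qualification when several penalties are optimal, as an example in Section \ref{sec:cal} shows. Theorem \ref{thm:cal} gives a randomized rule that needs neither uniqueness nor their density assumption.

\paragraph{Closely related literature}
Lin and Song (2026) carry the procedure of CLSS over to conditional quantile restrictions. They keep a fixed dimension and a compact search set, and obtain size control when the selected penalty has a deterministic limit. Tan and Zhu (2019) show that the wild bootstrap can fail in diverging dimension for a different statistic, the integrated conditional moment statistic. Ding, Yang and Guo (2026) justify a bootstrap sup-score test for time series with many instruments, based on finitely many linear moments.

General Gaussian approximations for maxima are given by Chernozhukov, Chetverikov and Kato (2013, 2016) and, with optimal rates for martingales, by Su and Sun (2026). They require each observation to be negligible. That requirement holds on small search sets, and our Theorem \ref{thm:bounded} is proved with the methods of this literature. It can fail once $\|\gamma\|_1$ has order $\log n$, because a few observations may then carry almost all the weight. Our main contribution is the analysis of this region, through the maximal inequality in Theorem \ref{thm:max} and the matching design in Theorem \ref{thm:fail}.

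Several devices in the proofs are borrowed. Theorem \ref{thm:max} combines Maurey's sampling argument (Pisier, 1981) with the unbiased Poisson estimator of an exponential (see Beskos et al., 2006). Separating the largest terms of a self-normalized sum follows Gin\'e, G\"otze and Mason (1997). We discretize with the pipage rounding of Ageev and Sviridenko (2004). Lemma \ref{lem:interp} rests on Kashin (1977) and is a variant of shattering bounds of Mendelson and Schechtman (2004). The selection rule is the exponential mechanism of McSherry and Talwar (2007); Zrnic and Jordan (2023) also use randomization to protect inference after selection.

Section \ref{sec:test} sets out the statistic and the assumptions. Section \ref{sec:boot} contains the results on bootstrap validity. Section \ref{sec:power} treats power and the choice of $\lambda$, and Section \ref{sec:concl} concludes. Proofs are collected in Section \ref{sec:proofs}.

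\section{Test Statistic}\label{sec:test}

Let $U_i:=g(X_i,\theta_0)$ and $G_i:=\partial g(X_i,\theta_0)/\partial\theta'$. Fix $q\in(2,3]$, $M\ge1$, a level $\alpha\in(0,1)$ and a finite nonempty set $\cB\subset\R^d$ of local alternatives. Put $\cB_0:=\cB\cup\{0\}$. The letters $c,C,K$ denote positive constants that depend only on $(q,M,\alpha,d,\cB)$, and $c,C$ may change from line to line. The law of the data, the dimension $p$, the closed nonempty search set $\Gamma\subset\R^p$ and the set of penalties $\Lambda\subset[0,\infty)$ may all depend on $n\ge3$.

\begin{assumption}\label{a:basic}
\begin{enumerate}[(i)]
\item The sequence $\{U_i,G_i,W_i\}$ is strictly stationary and adapted to a filtration $\{\cF_i\}$. The vector $W_i\in[-1,1]^p$ is $\cF_{i-1}$-measurable, and $\E[U_i\mid\cF_{i-1}]=0$.
\item $\E U_i^2\ge1/M$ and $\E[|U_i|^q+\|G_i\|^q]\le M$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:cond}
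Almost surely, $\E[U_i^2\mid\cF_{i-1}]\ge1/M$ and $\E[|U_i|^q+\|G_i\|^q\mid\cF_{i-1}]\le M$.
\end{assumption}

\begin{assumption}\label{a:mix}
The $\beta$-mixing coefficients of $\{U_i,G_i,W_i\}$ satisfy $\beta(k)\le Mk^{-1/M}$ for $k\ge1$.
\end{assumption}

The conditions on $(U_i,W_i)$ in Assumption \ref{a:basic} are implied by those of CLSS, after rescaling $W_i$. The derivative $G_i$ matters only for power and calibration, and can otherwise be set to zero. Assumptions \ref{a:cond} and \ref{a:mix} are additional. We use the former for large search sets and the latter to obtain a rate in the ergodic theorem. No identification condition is imposed.

For a sequence $Y=(Y_1,\dots,Y_n)$, define, with $0/0:=0$,
\[
Q(Y;\gamma):=\frac{|\sum_{i=1}^nY_i\exp(W_i'\gamma)|}{\{\sum_{i=1}^nY_i^2\exp(2W_i'\gamma)\}^{1/2}},\qquad
T(Y;\lambda):=\sup_{\gamma\in\Gamma}\big[Q(Y;\gamma)-\lambda\|\gamma\|_1\big].
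\]
The CLSS statistic for $H_0:\theta_0=\bar\theta$ takes $Y_i=g(X_i,\bar\theta)$. Following CLSS, we represent $\bar\theta=\theta_0+n^{-1/2}B$ by the linearized residual
\[
U_{i,B}:=U_i+n^{-1/2}G_iB.
\]
This is exact under the null, $B=0$, and for all $B$ if $g$ is linear in $\theta$. All statements about power refer to these residuals. Write $Q_{n,B}(\gamma)$ and $T_{n,B}(\lambda)$ for the statistics with $Y_i=U_{i,B}$.

\subsection{Bootstrap Critical Values}

Let $\eta_i$ be i.i.d.\ $N(0,1)$ and independent of everything else, and let $\Pr^*$ denote probability given the data. Write $Q^*_{n,B,\tilde B}(\gamma)$ and $T^*_{n,B,\tilde B}(\lambda)$ for the statistics with
\[
Y_i=\eta_iU_{i,B}+n^{-1/2}G_i\tilde B.
\]
Here $B$ is the actual deviation from the null and $\tilde B$ is a shift chosen by the researcher. The critical value $c^*_{\alpha,B}(\lambda)$ is the $(1-\alpha)$-quantile of $T^*_{n,B,0}(\lambda)$ under $\Pr^*$, and the test rejects if $T_{n,B}(\lambda)>c^*_{\alpha,B}(\lambda)$. The estimated power against $\tilde B$ is
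\[
\cR_{n,B}(\lambda,\tilde B):={\Pr}^*\{T^*_{n,B,\tilde B}(\lambda)>c^*_{\alpha,B}(\lambda)\}.
\]
These quantities involve $B$ only through the observed residuals.

\section{Bootstrap Validity}\label{sec:boot}

Let $\cM$ be a continuous centered Gaussian process with covariance $\E[U_i^2\exp(W_i'(\gamma_1+\gamma_2))]$, and let $s^2(\gamma)$ be its variance. Define
\[
\mathcal Q_B(\gamma):=\frac{|\cM(\gamma)+\E[G_iB\exp(W_i'\gamma)]|}{s(\gamma)},\qquad
T_B(\lambda):=\sup_{\gamma\in\Gamma}\big[\mathcal Q_B(\gamma)-\lambda\|\gamma\|_1\big].
\]
Let $F_{\lambda,B}$ be the distribution function of $T_B(\lambda)$, let $c_\alpha(\lambda)$ be the $(1-\alpha)$-quantile of $F_{\lambda,0}$, and let $\cR(\lambda,B):=1-F_{\lambda,B}(c_\alpha(\lambda))$. We measure the approximation error by $\Delta_n$, the maximum over $B,\tilde B\in\cB_0$ of the following quantities, where suprema run over $\lambda\in\Lambda$ and $x\in\R$:
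\begin{gather}
\sup_{\lambda,x}\big|\Pr\{T_{n,B}(\lambda)\le x\}-F_{\lambda,B}(x)\big|,\qquad
\E\sup_{\lambda,x}\big|{\Pr}^*\{T^*_{n,B,\tilde B}(\lambda)\le x\}-F_{\lambda,\tilde B}(x)\big|,\label{eq:D1}\\
\E\Big[1\wedge\sup_\lambda|c^*_{\alpha,B}(\lambda)-c_\alpha(\lambda)|\Big],\label{eq:D2}\\
\sup_\lambda\big|\Pr\{T_{n,B}(\lambda)>c^*_{\alpha,B}(\lambda)\}-\cR(\lambda,B)\big|,\qquad
\E\sup_\lambda\big|\cR_{n,B}(\lambda,\tilde B)-\cR(\lambda,\tilde B)\big|.\label{eq:D3}
\end{gather}

We begin with bounded search sets. Let $\rad(\Gamma):=\sup_{\gamma\in\Gamma}\|\gamma\|_1$. Boxes, $\ell_1$-balls and $\R^p$ belong to the family
\[
\Gamma(a,r):=\{\gamma:\|\gamma\|_\infty\le a,\ \|\gamma\|_1\le r\},\qquad a\in[1,\infty],\ r\in(0,\infty],
\]
whose radius is $\min(ap,r)$. Put $\bar p:=1+\log p$ if $\Gamma$ is in this family, and $\bar p:=p$ otherwise. For $J=(j_1,\dots,j_k)\in\{1,\dots,p\}^k$, let $W_i^J:=W_{ij_1}\cdots W_{ij_k}$. With $Z_i:=(U_i^2,G_i)$ and $m_n:=\lfloor\sqrt n\rfloor$, define
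\[
\delta_n:=n^{-1/2}+\sum_{k\ge0}2^{-k}\,\E\max_{J\in\{1,\dots,p\}^k}\Big\|\frac1{m_n}\sum_{i=1}^{m_n}\big(Z_iW_i^J-\E[Z_iW_i^J]\big)\Big\|.
\]

\begin{lem}\label{lem:delta}
Let Assumption \ref{a:basic} hold. If $p$ and the law of the data are fixed and the data are ergodic, then $\delta_n\to0$. Under Assumption \ref{a:mix}, $\delta_n\le Cn^{-c}\sqrt{1+\log p}$.
\end{lem}

\begin{thm}\label{thm:bounded}
Let Assumption \ref{a:basic} hold, and let $\rad(\Gamma)\le R$ with $1\le R<\infty$. Then, for every $\Lambda\subset[0,\infty)$, we have $\cR(\lambda,0)=\alpha$ on $\Lambda$ and
\[
\Delta_n\le C(e^R\bar p)^C\delta_n^c.
\]
\end{thm}

In the fixed ergodic setting of CLSS, Theorem \ref{thm:bounded} gives $\Delta_n\to0$. It therefore yields their uniform consistency of critical values without their Assumption 2 on the density of the limit.

The bound is useless when $R$ is a large multiple of $\log n$. The next theorem controls the statistic on all of $\R^p$, however concentrated the weights are. Let
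\[
H(p,k):=k\,h(p/k)=k\log(1+p/k)+p\log(1+k/p).
\]

\begin{thm}\label{thm:max}
Let Assumptions \ref{a:basic} and \ref{a:cond} hold. Let $Q$ be any one of $Q_{n,B}$, $Q^*_{n,B,\tilde B}$ and $\mathcal Q_B$, with $B,\tilde B\in\cB_0$. For each $x\ge1$, with unconditional probability at least $1-e^{-x}$, the following hold simultaneously for all $\gamma\in\R^p$:
\begin{align}
Q(\gamma)^2&\le C\{H(p,1+\|\gamma\|_1^2)+x\},\label{eq:max1}\\
Q(\gamma)&\le Q(0)+C\|\gamma\|_1\sqrt{\log p+x}.\label{eq:max2}
\end{align}
\end{thm}

Neither bound involves $n$. At $\|\gamma\|_1=\log n$, the first bound on $Q(\gamma)/\|\gamma\|_1$ has order $\lambda_{n,p}$, which explains \eqref{eq:crit}. We now state the two halves of the main result.

\begin{thm}\label{thm:valid}
Let Assumptions \ref{a:basic} and \ref{a:mix} hold. There are constants $K,C,c$ with the following properties.
\begin{enumerate}[(a)]
\item If Assumption \ref{a:cond} holds, $0\in\Gamma$ and $\inf\Lambda\ge K\lambda_{n,p}$, then $\Delta_n\le C(\log n)^{-3}$ for every $p\ge1$.
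\item If $\rad(\Gamma)\le c\log n$ and $\bar p\le n^c$, then $\Delta_n\le Cn^{-c}$ for every $\Lambda\subset[0,\infty)$.
\end{enumerate}
In both cases $\cR(\lambda,0)=\alpha$, so the size is within $\Delta_n$ of $\alpha$ for every $\lambda\in\Lambda$.
\end{thm}

\begin{thm}\label{thm:fail}
There are constants $K_0,c_0>0$ and a mean-zero two-point distribution, depending only on $\alpha$, with the following property. Suppose that
\[
p\ge K_0,\qquad \log p\le n/\log^3n,\qquad \Gamma\supset\Gamma(a,r)\ \text{ with }\ \min(ap,r)\ge K_0\log n.
\]
Then there are distributions of $W_i$ on $[-1,1]^p$ such that, for i.i.d.\ data in which $U_i$ has the two-point distribution and is independent of $W_i$,
\[
\Pr\big\{T_{n,0}(\lambda)>c^*_{\alpha,0}(\lambda)\ \text{ for all }\lambda\in[0,c_0\lambda_{n,p}]\big\}\to1.
\]
\end{thm}

With $g(X_i,\theta)=X_i-\theta$, these designs identify $\theta_0$ strongly and satisfy Assumptions \ref{a:basic}--\ref{a:mix} for every $M$ above a constant depending on $\alpha$. For such $M$ the two theorems concern the same class of laws, and their thresholds match up to constant factors. Since rejection occurs at all small penalties at once, no rule for choosing among them can restore the size.

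To illustrate, take $\Gamma=[-a,a]^p$ with fixed $a\ge1$, the type of set used in the numerical work of CLSS, and let $\log p\le n/\log^3n$. Theorems \ref{thm:valid} and \ref{thm:fail} give:
\begin{center}
\begin{tabular}{lll}
\hline
Penalty & Uniformly valid if & Worst-case size tends to one if\\
\hline
$\lambda=0$ & $p\le(c/a)\log n$ & $p\ge(K_0/a)\log n$\\
fixed $\lambda>0$ & $p\le h^{-1}(\lambda^2/K^2)\log^2n$ & $p\ge h^{-1}(\lambda^2/c_0^2)\log^2n$\\
\hline
\end{tabular}
\end{center}
CLSS motivate the penalty by power and computing time. The table shows that it also protects the size.

\section{Consistency, Local Power and Calibration of $\lambda$}\label{sec:power}

\subsection{Consistency}

When $p>\log^3n$, the proof of Theorem \ref{thm:valid}(a) shows that the maximum is attained at $\gamma=0$ with high probability, under the null and for $B\in\cB$. The instruments nevertheless supply power against deviations of larger order than $\sqrt{\log p/n}$, even if $\E G_i=0$.

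\begin{thm}\label{thm:cons}
Let Assumptions \ref{a:basic} and \ref{a:mix} hold, and let $\lambda_n\ge C\sqrt{1+\log p}$ for a sufficiently large $C$. Let $B_n=t_nb$, where $\|b\|=1$, $t_n\le\sqrt n$ and $t_n/\lambda_n\to\infty$. Suppose that some $\gamma_n\in\Gamma$ satisfy $\|\gamma_n\|_1=O(1)$ and $\liminf_n|\E[G_ib\exp(W_i'\gamma_n)]|>0$. Then $\Pr\{T_{n,B_n}(\lambda_n)>c^*_{\alpha,B_n}(\lambda_n)\}\to1$.
\end{thm}

These penalties meet the requirement of Theorem \ref{thm:valid}(a), because $\lambda_{n,p}^2\le2(1+\log p)$.

\subsection{Local Power and Calibration of $\lambda$}\label{sec:cal}

By \eqref{eq:D3}, the local power at a given $\lambda$ is within $\Delta_n$ of $\cR(\lambda,B)$. Define the least favorable power and its estimate by
\[
\rho(\lambda):=\min_{\tilde B\in\cB}\cR(\lambda,\tilde B),\qquad
\widehat\rho(\lambda):=\min_{\tilde B\in\cB}\cR_{n,B}(\lambda,\tilde B).
\]
Theorem 4 of CLSS states that the test based on a maximizer of $\widehat\rho$ has limiting size $\alpha$, and allows the maximizer of $\rho$ to be nonunique. Some restriction on the selection is needed for this.

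For example, let $g(X_i,\theta)=X_i-\theta^3$, with i.i.d.\ data, $X_i\sim N(0,1)$ and an independent random sign $W_i$. Take $\Gamma=\Lambda=\{0,1\}$. Then $G_i=0$, so both penalties maximize $\widehat\rho\equiv\alpha$. The null limit is $\max(|N_0|,|N_1|-\lambda)$ for a nondegenerate normal pair $(N_0,N_1)$, and $c_\alpha(1)<c_\alpha(0)$. The event $\{c_\alpha(1)<|N_0|<c_\alpha(0),\ |N_1|<c_\alpha(0)\}$ has positive probability, and on it only the test with $\lambda=1$ rejects. Breaking the tie in favor of rejection therefore gives a limiting size above $\alpha$.

Randomization removes the problem. For finite $\Lambda$ and $\tau\ge1$, draw $\widehat\lambda$ from $\Lambda$ with probabilities proportional to $\exp\{\tau\widehat\rho(\lambda)\}$. Let $\Pi_n(B):=\Pr\{T_{n,B}(\widehat\lambda)>c^*_{\alpha,B}(\widehat\lambda)\}$.

\begin{thm}\label{thm:cal}
Let $\Lambda$ be finite, and let the conditions of Theorem \ref{thm:bounded} or of Theorem \ref{thm:valid}(a) hold. Then
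\[
|\Pi_n(0)-\alpha|\le C\tau\Delta_n,\qquad
\min_{B\in\cB}\Pi_n(B)\ge\max_{\lambda\in\Lambda}\rho(\lambda)-\frac{\log|\Lambda|}{\tau}-C\tau\Delta_n.
\]
In either case of Theorem \ref{thm:valid}, all the error terms are $O(1/\log n)$ if $|\Lambda|\le n$ and $\tau=\log^2n$.

If the value of $\rho$ at one penalty exceeds its other values by at least $1/\tau$, both bounds also hold when $\widehat\lambda$ is any exact maximizer of $\widehat\rho$.
\end{thm}

\section{Conclusions}\label{sec:concl}

Under our moment and mixing conditions, and in the range of $p$ common to Theorems \ref{thm:valid} and \ref{thm:fail}, the penalized Bierens test has two safeguards. One is an $\ell_1$-radius of order at most $\log n$, and the other is a penalty of order at least $\lambda_{n,p}$. On boxes and $\ell_1$-balls, either safeguard with a suitable constant gives uniform validity, and without both the size can tend to one.

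The results determine orders and do not supply numerical constants for practice. They concern exact bootstrap quantiles and tests of the full parameter vector. Sharp constants and the extension to pre-estimated nuisance parameters remain open.

\section{Proofs}\label{sec:proofs}

Symbols introduced within a proof are local to it, and $\ell:=\log n$. Since $\Delta_n\le1$ and $Q(Y;\gamma)^2\le n$, we may assume that $n$ exceeds any given constant. The function $h$ is increasing and concave with $h(0+)=0$. The function $H$ is increasing in each argument and homogeneous of degree one, and
\begin{equation}\label{eq:H}
\log(1+k)\le H(p,k)\le kH(p,1)\le2k(1+\log p)\qquad(p,k\ge1).
\end{equation}
For martingale differences $d_i\in\R^N$ and $v\in[2,3]$, we use
\begin{equation}\label{eq:pinelis}
\Big(\E\Big\|\sum_{i=1}^md_i\Big\|_\infty^v\Big)^{1/v}\le C\sqrt{m(1+\log N)}\,\max_i\big(\E\|d_i\|_\infty^v\big)^{1/v}.
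\end{equation}
This follows from the Rosenthal--Burkholder inequality in 2-smooth spaces (Pinelis, 1994, Theorem 4.1), applied to the $\ell_{2+\log N}$-norm. We realize $\cM(\gamma)$ as $\mathbb G(U_1e^{W_1'\gamma})$, where $\mathbb G$ is the isonormal Gaussian process on the square-integrable functions of $(U_1,W_1)$.

\begin{proof}[Proof of Lemma \ref{lem:delta}]
The first claim follows from the $L^1$ ergodic theorem and dominated convergence in $k$. For the second, it suffices to show that, for any $N$ functions $f$ bounded by one,
\begin{equation}\label{eq:mix}
\E\max_f\Big\|\frac1m\sum_{i=1}^m\big(Z_if(W_i)-\E[Z_if(W_i)]\big)\Big\|\le Cm^{-c}\sqrt{1+\log N}.
\end{equation}
Fix a small $u>0$. Replacing $Z_i$ by $Z_i1\{\|Z_i\|\le m^u\}$ costs at most $Cm^{-u(q/2-1)}$. Let $k=\lceil m^{4u}\rceil$, and cut the sample into $2k$ blocks of length $l=\lfloor m/(2k)\rfloor$ and a remainder of fewer than $2k$ terms. By the coupling lemma of Berbee (1979), the odd blocks coincide with independent copies except with probability $k\beta(l)$, and so do the even blocks. By \eqref{eq:pinelis}, the truncated part is at most
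\[
Cm^u\big\{\sqrt{(1+\log N)/k}+k\beta(l)+k/m\big\}.
\]
For small $u$ this gives \eqref{eq:mix}.
\end{proof}

The next lemma reduces $\Delta_n$ to the two quantities in \eqref{eq:D1}.

\begin{lem}\label{lem:quant}
Suppose that $T_0(\lambda)$ is finite and has no atoms for $\lambda\in\Lambda$. Let $0<u\le\min(\alpha,1-\alpha)/2$ and $I_\lambda:=[c_{\alpha+u}(\lambda),c_{\alpha-u}(\lambda)]$. Then $I_\lambda$ has length at most $Cu$. If the quantities in \eqref{eq:D1} are at most $u^2$, and $\Pr\{T_B(\lambda)\in I_\lambda\}\le u'$, for all $\lambda\in\Lambda$ and $B,\tilde B\in\cB_0$, then $\Delta_n\le C(u+u')$.
\end{lem}

\begin{proof}
The variable $T_0(\lambda)$ is a supremum of jointly Gaussian variables with unit variance. The Gaussian isoperimetric inequality (Borell, 1975) gives $F_{\lambda,0}(x+t)\ge\Phi(\Phi^{-1}(F_{\lambda,0}(x))+t)$ for $t\ge0$, where $\Phi$ is the standard normal distribution function. Hence the length of $I_\lambda$ is at most $\Phi^{-1}(1-\alpha+u)-\Phi^{-1}(1-\alpha-u)\le Cu$.

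By Markov's inequality, with probability at least $1-u$ the bootstrap distribution function of $T^*_{n,B,0}(\lambda)$ is uniformly within $u$ of $F_{\lambda,0}$ for all $\lambda$. On this event $c^*_{\alpha,B}(\lambda)\in I_\lambda$ for all $\lambda$, which bounds \eqref{eq:D2}. To bound \eqref{eq:D3}, replace $c^*_{\alpha,B}(\lambda)$ by the endpoints of $I_\lambda$ and apply \eqref{eq:D1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Write $x\preceq y$ if $x\le C(e^R\bar p)^Cy$. We may assume $\delta_n<1$. Fix $\epsilon\in(0,1)$.

\emph{Step 1: studentization.} For a power series $f$ on $\R^p$, let
\[
\|f\|_*:=\sum_{k\ge0}2^{-k}\max_{J\in\{1,\dots,p\}^k}|\partial_Jf(0)|.
\]
On $\{\|\gamma\|_1\le2R\}$, the function $f$ and its first and second partial derivatives are bounded by $4e^{4R}\|f\|_*$.

Write $Y_i=\chi_iU_i+n^{-1/2}V_i$. Here $(\chi_i,V_i)=(1,G_iB)$ for the sample statistic, and $(\chi_i,V_i)=(\eta_i,\eta_iG_iB+G_i\tilde B)$ for the bootstrap statistic. Put
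\[
S(\gamma):=n^{-1/2}\sum_i\chi_iU_ie^{W_i'\gamma},\qquad \mu(\gamma):=\E[V_ie^{W_i'\gamma}],\qquad\Psi:=(S+\mu)/s.
\]
For the Gaussian statistic, use the same notation with $S=\cM$. Inequality \eqref{eq:pinelis} with $N=p^k$, or the Gaussian maximal inequality, gives $\E\|S\|_*\le C\sqrt{1+\log p}$ in all three cases. In particular, $\cM$ is an everywhere convergent power series.

Splitting the sample into blocks of length $m_n$ and using stationarity gives
\begin{equation}\label{eq:lln}
\E\sup_{\|\gamma\|_1\le2R}\Big\|\frac1m\sum_{i=1}^mZ_ie^{W_i'\gamma}-\E[Z_ie^{W_i'\gamma}]\Big\|\preceq\delta_n\qquad\text{for }m\in\{m_n,n\}.
\end{equation}
We claim that
\begin{equation}\label{eq:stud}
\E\sup_\Gamma\Big|n^{-1/2}\sum_iY_ie^{W_i'\gamma}-S(\gamma)-\mu(\gamma)\Big|
+\E\sup_\Gamma\Big|\frac1n\sum_iY_i^2e^{2W_i'\gamma}-s^2(\gamma)\Big|\preceq\delta_n^c.
\end{equation}
Indeed, $\E|Y_i^2-\chi_i^2U_i^2|\le Cn^{-1/2}$. In view of \eqref{eq:lln}, only the weighted averages of $\eta_iG_iB$ and $(\eta_i^2-1)U_i^2$ remain. The first is $\preceq n^{-1/2}$ by \eqref{eq:pinelis}. For the second, the part with $U_i^2\le n^{1/4}$ is $\preceq n^{-1/4}$ by \eqref{eq:pinelis}, and the rest is $\preceq n^{-(q-2)/8}$ by the moment bound.

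Since $s\ge e^{-R}M^{-1/2}$ on $\Gamma$, Markov's inequality applied to $\|S\|_*$ and to \eqref{eq:stud} shows that $\sup_\Gamma|Q(Y;\gamma)-|\Psi(\gamma)||\le\epsilon$ outside an event of probability $\preceq\epsilon+\epsilon^{-2}\delta_n^c$.

\emph{Step 2: discretization.} On $\{\|\gamma\|_1\le R\}$, the first and second partial derivatives of $\Psi$ are bounded by a random variable $A$ with $\E A\preceq1$. We construct a nonrandom finite set $\Gamma'\subset\Gamma$ with $\log(2|\Gamma'|)\preceq\epsilon^{-2}$ such that, for every $\gamma\in\Gamma$, some $\gamma^\circ\in\Gamma'$ satisfies
\begin{equation}\label{eq:net}
\|\gamma^\circ\|_1\le\|\gamma\|_1,\qquad|\Psi(\gamma^\circ)|\ge|\Psi(\gamma)|-3AR\epsilon^2.
\end{equation}
For general $\Gamma$, cover it by at most $(3R/\epsilon^2)^p$ closed $\ell_1$-balls of radius $\epsilon^2$. From each, take a point of $\Gamma$ with the smallest $\ell_1$-norm.

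For $\Gamma=\Gamma(a,r)$, choose $t\in[\epsilon^2/2,\epsilon^2]$ such that $a/t$ is an integer or infinite. Let $\Gamma'=\Gamma\cap t\mathbb Z^p$, so that $|\Gamma'|\le(2p+1)^{R/t}$. Start from $\gamma$. While two of the $|\gamma_j|$ are not multiples of $t$, raise one and lower the other by the same amount until one reaches a multiple. Choose between the two directions at random so that the move has mean zero.

This martingale stays in $\Gamma$ and preserves the $\ell_1$-norm. It stops at a point $\tilde\gamma$ with at most one coordinate off the lattice and $\|\tilde\gamma-\gamma\|_\infty\le t$. Each move $z$ has $\|z\|_1^2=2\|z\|_2^2$. Taking expectations over the rounding only, Taylor's theorem and orthogonality of the moves give
\[
|\E\Psi(\tilde\gamma)-\Psi(\gamma)|\le A\,\E\|\tilde\gamma-\gamma\|_2^2\le2ARt.
\]
Rounding the last coordinate toward zero changes $\Psi$ by at most $At$. Hence some outcome satisfies \eqref{eq:net}.

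By Steps 1 and 2, outside an event of probability $\preceq\epsilon+\epsilon^{-2}\delta_n^c$, each of the three statistics is within $2\epsilon$ of its version $\max_{\Gamma'}[|\Psi(\gamma)|-\lambda\|\gamma\|_1]$, simultaneously for all $\lambda\ge0$.

\emph{Step 3: comparison.} Let $v(w)$ be the vector with entries $\pm e^{w'\gamma}/s(\gamma)$, $\gamma\in\Gamma'$, and let $\Sigma:=\E[U_i^2v(W_i)v(W_i)']$. The discretized statistic is $\max_j(z_j+b_j)$ with nonrandom offsets $b_j$. It is evaluated at $z=n^{-1/2}\sum_i\chi_iU_iv(W_i)$, or at $z=\mathcal Z\sim N(0,\Sigma)$ in the Gaussian case.

As in Chernozhukov, Chetverikov and Kato (2013), compose a smooth step function with $\kappa^{-1}\log\sum_je^{\kappa(z_j+b_j)}$, where $\kappa=\log(2|\Gamma'|)/\epsilon$. This gives a function $\varphi$ with
\[
1\{\max_j(z_j+b_j)\le x\}\le\varphi(z)\le1\{\max_j(z_j+b_j)\le x+2\epsilon\}.
\]
The sums of the absolute values of its second and third partial derivatives are $\preceq\epsilon^{-C}$, uniformly in $z$, $x$ and the offsets.

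In the bootstrap, $z$ is conditionally Gaussian. By \eqref{eq:lln}, the largest entrywise difference between its covariance and $\Sigma$ has mean $\preceq\delta_n$. Gaussian interpolation therefore gives $\E\sup_{\lambda,x}|\E^*\varphi(z)-\E\varphi(\mathcal Z)|\preceq\epsilon^{-C}\delta_n$.

For the sample, cut $\{1,\dots,n\}$ into consecutive blocks $I_k$ of length $m_n$, the last possibly shorter. Let $z^{(k)}$ be the part of $z$ contributed by $I_k$. Let $y^{(k)}\sim N(0,|I_k|\Sigma/n)$ be independent of each other and of the data, and put $u^{(k)}:=\sum_{l<k}z^{(l)}+\sum_{l>k}y^{(l)}$. Then
\[
\E\varphi(z)-\E\varphi(\mathcal Z)=\sum_k\E\big[\varphi(u^{(k)}+z^{(k)})-\varphi(u^{(k)}+y^{(k)})\big].
\]
Expand around $u^{(k)}$. By the martingale property, the first-order terms and the cross products of different dates have mean zero. The second-order terms leave
\[
\frac1{2n}\sum_{j,l}\E\Big[\partial_{jl}\varphi(u^{(k)})\sum_{i\in I_k}\{U_i^2v_j(W_i)v_l(W_i)-\Sigma_{jl}\}\Big].
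\]
This is $\preceq\epsilon^{-C}\delta_nm_n/n$ in absolute value for a full block, by \eqref{eq:lln}, and $\preceq\epsilon^{-C}m_n/n$ for the last. Since $2<q\le3$, the remainder is
\[
\preceq\epsilon^{-C}\E\big[\|z^{(k)}\|_\infty^q+\|y^{(k)}\|_\infty^q\big]\preceq\epsilon^{-C}(m_n/n)^{q/2}
\]
by \eqref{eq:pinelis}. Summing over $k$ gives $|\E\varphi(z)-\E\varphi(\mathcal Z)|\preceq\epsilon^{-C}\delta_n^c$.

\emph{Step 4: anti-concentration.} Let $N_0:=\cM(0)/s(0)$. Because the weights are positive, the covariance of $\cM(\gamma)/s(\gamma)$ with $N_0$ is at least $e^{-2R}$ on $\Gamma$. Condition on the part of $\cM$ that is orthogonal to $N_0$. Then $T_B(\lambda)$ is the maximum of an increasing and a decreasing function of $N_0$, each with slope at least $e^{-2R}$ in absolute value. Thus
\begin{equation}\label{eq:anti}
\sup_x\Pr\{x\le T_B(\lambda)\le x+t\}\le e^{2R}t\qquad(t\ge0).
\end{equation}
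In particular $\cR(\lambda,0)=\alpha$.

Steps 1--4 show that both quantities in \eqref{eq:D1} are $\preceq\epsilon+\epsilon^{-C}\delta_n^c$. Take $\epsilon$ to be a small power of $\delta_n$, and apply Lemma \ref{lem:quant} with $u'=Ce^{2R}u$. If the required $u$ is too large for that lemma, the asserted bound is trivial.
\end{proof}

The proof of Theorem \ref{thm:max} uses a bound for one sequence of weights.

\begin{lem}\label{lem:sn}
Let Assumptions \ref{a:basic} and \ref{a:cond} hold, and let $Y_i$ be $U_{i,B}$ or $\eta_iU_{i,B}+n^{-1/2}G_i\tilde B$, with $B,\tilde B\in\cB_0$. Let $a_i$ be $\cF_{i-1}$-measurable with $e^{-b}\le a_i\le e^b$, where $b\ge1$ is nonrandom. Then $\xi:=|\sum_ia_iY_i|/(\sum_ia_i^2Y_i^2)^{1/2}$ satisfies $\E\exp(c\xi^2)\le Cb$.
\end{lem}

\begin{proof}
Let $\E_{i-1}$ denote expectation given $\cF_{i-1}$ and $\eta_1,\dots,\eta_{i-1}$. For large $n$,
\[
|\E_{i-1}Y_i|\le Cn^{-1/2},\qquad \E_{i-1}Y_i^2\ge c,\qquad\E_{i-1}|Y_i|^q\le C.
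\]
By the Paley--Zygmund inequality, $\E_{i-1}[1-e^{-Y_i^2}]\ge c_1$ for a constant $c_1>0$. It suffices to prove $\Pr\{\xi^2>Cm\}\le Cbe^{-cm}$ for $m\ge1$. Since $\xi^2\le n$, assume $m<n$.

For $t>0$, put $\omega_i(t):=(ta_i\wedge1)^2$ and $z_i(t):=ta_iY_i1\{ta_i\le1\}$. For all real $z$,
\[
\exp\big(\pm z1\{|z|\le1\}+1\{|z|>1\}\big)\le1\pm z+3z^2.
\]
At $z=z_i(t)$, the conditional mean of the right side is at most $1+C\sqrt{\omega_i/n}+C\omega_i\le\exp\{C(\omega_i+1/n)\}$. The two resulting supermartingales show that, with probability at least $1-2e^{-m}$,
\begin{equation}\label{eq:sn1}
\Big|\sum_iz_i1\{|z_i|\le1\}\Big|+\#\{i:|z_i|>1\}\le m+C+C\sum_i\omega_i.
\end{equation}
Since $\omega_i\le1$, convexity gives $\E_{i-1}e^{-\omega_iY_i^2}\le1-c_1\omega_i\le e^{-c_1\omega_i}$. So, with probability at least $1-e^{-c_1m/2}$,
\begin{equation}\label{eq:sn2}
\sum_i\omega_iY_i^2\ge c_1\sum_i\omega_i-c_1m/2.
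\end{equation}

Let $\hat t$ be the smallest integer power of two with $\sum_i\omega_i(\hat t)\ge m$. Since $\omega_i(2t)\le4\omega_i(t)$, we have $\sum_i\omega_i(\hat t)<4m$. Also $e^{-b}\sqrt{m/n}\le\hat t\le2e^b\sqrt{m/n}$, so $\hat t$ takes at most $Cb$ values. By a union bound, \eqref{eq:sn1} and \eqref{eq:sn2} hold at $\hat t$ except with probability $Cbe^{-cm}$.

On that event $\hat t^2\sum_ia_i^2Y_i^2\ge c_1m/2$. At most $Cm$ indices have $\hat ta_i>1$ or $|z_i|>1$, and by Cauchy--Schwarz they contribute at most $\sqrt{Cm}$ to $\xi$. By \eqref{eq:sn1}, the other indices contribute at most $Cm/\sqrt{c_1m/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Let $e_\gamma(w):=e^{w'\gamma}$. In each case $Q(\gamma)=|\mathbb L(e_\gamma)|/\|e_\gamma\|$ for a linear functional $\mathbb L$ and an $L^2$-seminorm. For the sample and bootstrap processes, $\mathbb L(f)=\sum_iY_if(W_i)$ and $\|f\|^2=\sum_iY_i^2f(W_i)^2$; we may ignore the case in which all $Y_i$ vanish. For the Gaussian process, $\mathbb L(f)=\mathbb G(U_1f(W_1))+\E[G_1Bf(W_1)]$ and $\|f\|^2=\E[U_1^2f(W_1)^2]$.

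\emph{Step 1: a countable family of weights.} Fix $R\in\{2,4,8,\dots\}$ and let $\tilde w:=(w',-w')'$. For $\nu\in\{0,1,\dots\}^{2p}$, put $|\nu|:=\sum_j\nu_j$ and
\[
f_\nu(w):=\prod_{j=1}^{2p}(1+\tilde w_j/R)^{\nu_j},\qquad\xi_\nu:=|\mathbb L(f_\nu)|/\|f_\nu\|.
\]
Since $|\log f_\nu|\le|\nu|$, Lemma \ref{lem:sn} gives $\E\exp(c\xi_\nu^2)\le C(1+|\nu|)$. The same holds in the Gaussian case, where $\mathbb L(f_\nu)/\|f_\nu\|$ has unit variance and, by Assumption \ref{a:cond}, a mean bounded by $C$.

Let $\pi$ be the law of $2p$ independent geometric variables with mean $R^2/(2p)$, so that
\[
-\log\pi(\nu)=2p\log\{1+R^2/(2p)\}+|\nu|\log(1+2p/R^2).
\]
Then $\sum_\nu\pi(\nu)\exp(c\xi_\nu^2)$ has mean at most $CR^2$. It exceeds $CR^3e^x$ with probability at most $e^{-x}/R$. Summing over $R$, we find an event of probability at least $1-e^{-x}$ on which, for all $R$ and $\nu$,
\[
c\xi_\nu^2\le\log(CR^3)+x-\log\pi(\nu).
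\]
We work on this event. By \eqref{eq:H} and $H(2p,R^2)\le2H(p,R^2)$, every distribution of $\nu$ with $\E_\nu|\nu|\le R^2$ satisfies
\begin{equation}\label{eq:avg}
\E_\nu\xi_\nu^2\le C\{H(p,R^2)+x\}.
\end{equation}

\emph{Step 2: a Poisson representation.} Given $\gamma$, take the smallest $R$ in our list with $R\ge\|\gamma\|_1$. Then $R^2\le4(1+\|\gamma\|_1^2)$. Let $\tilde\gamma\in[0,\infty)^{2p}$ collect the positive and negative parts of $\gamma$, so that $\tilde w'\tilde\gamma=w'\gamma$. Let the $\nu_j$ be independent Poisson variables with means $R\tilde\gamma_j$. Then $\E_\nu|\nu|=R\|\gamma\|_1\le R^2$, and for every $w\in[-1,1]^p$,
\begin{equation}\label{eq:poisson}
\E_\nu f_\nu(w)=e_\gamma(w),\qquad
\E_\nu f_\nu(w)^2=\exp\Big(2w'\gamma+\frac1R\sum_j\tilde\gamma_j\tilde w_j^2\Big)\le e\cdot e_\gamma(w)^2.
\end{equation}
The second bound is pointwise in $w$, so it holds for the seminorm however uneven the weights are. By Cauchy--Schwarz,
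\[
|\mathbb L(e_\gamma)|=|\E_\nu\mathbb L(f_\nu)|\le\E_\nu[\xi_\nu\|f_\nu\|]\le(\E_\nu\xi_\nu^2)^{1/2}\sqrt e\,\|e_\gamma\|.
\]
Together with \eqref{eq:avg}, this proves \eqref{eq:max1}. In the Gaussian case the first equality holds almost surely for each $\gamma$, because the series converges absolutely in $L^2$. There, and in Step 3, we argue for rational $\gamma$ and extend the resulting bounds by continuity.

\emph{Step 3: behavior near zero.} For $\|\gamma\|_1\ge1$, \eqref{eq:max2} follows from \eqref{eq:max1} and \eqref{eq:H}. For $\|\gamma\|_1\le1$, take $R=2$ and add one to $\nu_j$ in Step 2, for some $j\le p$. This multiplies $f_\nu$ by $1+w_j/2$ and keeps $\E_\nu|\nu|\le3\le R^2$. Hence both $|\mathbb L((1+w_j/2)e_\gamma)|$ and $|\mathbb L(e_\gamma)|$ are at most $C\sqrt{\log p+x}\,\|e_\gamma\|$. It follows that
\[
\Big|\frac{\partial}{\partial\gamma_j}\frac{\mathbb L(e_\gamma)}{\|e_\gamma\|}\Big|\le\frac{|\mathbb L(w_je_\gamma)|+|\mathbb L(e_\gamma)|}{\|e_\gamma\|}\le C\sqrt{\log p+x}.
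\]
Integrating along the segment from $0$ to $\gamma$ proves \eqref{eq:max2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
Part (b) follows from Theorem \ref{thm:bounded} and Lemma \ref{lem:delta} by taking $c$ small. Let $c_1\le1$ be such a constant. For part (a), apply Theorem \ref{thm:max} with $x=12\log\ell$ to each of the finitely many processes $Q$. Each exceptional event has probability at most $\ell^{-12}$.

Suppose first that $p\le\ell^3$. By \eqref{eq:H}, $x\le6H(p,\ell^2)=6\ell^2\lambda_{n,p}^2$. For $\|\gamma\|_1\ge c_1\ell\ge1$, monotonicity and concavity of $h$ give
\[
H(p,1+\|\gamma\|_1^2)\le2\|\gamma\|_1^2\,h\big(p/(c_1\ell)^2\big)\le2c_1^{-2}\|\gamma\|_1^2\lambda_{n,p}^2.
\]
So \eqref{eq:max1} yields $Q(\gamma)\le K\lambda_{n,p}\|\gamma\|_1$ for these $\gamma$, if $K$ is large. For every $\lambda\in\Lambda$, the penalized objective is then nonpositive at these points and nonnegative at zero. The supremum is therefore unchanged if $\Gamma$ is replaced by $\Gamma\cap\{\|\gamma\|_1\le c_1\ell\}$, and part (b) applies to that set.

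Suppose next that $p>\ell^3$. Then $x\le4\log p$ and $\lambda_{n,p}^2\ge\log(p/\ell^2)\ge(\log p)/3$. By \eqref{eq:max2}, for large $K$ the supremum equals $Q(0)$ for every $\lambda\in\Lambda$. This variable does not involve the instruments, so part (b) applies to it with $p=1$, $W_i=0$ and $\Gamma=\{0\}$.

In both cases the quantities in \eqref{eq:D1} are at most $C\ell^{-12}$. It remains to check the other conditions of Lemma \ref{lem:quant}, with $u=C\ell^{-6}$. Since $\lambda>0$ and $H(p,k)/k\to0$ as $k\to\infty$, \eqref{eq:max1} shows that $T_0(\lambda)$ equals its restriction to $\{\|\gamma\|_1\le R\}$ with probability tending to one as $R\to\infty$. By \eqref{eq:anti}, it is finite and has no atoms. Hence $\cR(\lambda,0)=\alpha$ and $\Pr\{T_0(\lambda)\in I_\lambda\}=2u$.

Let $f_B(W_1):=\E[G_1B\mid W_1]/\E[U_1^2\mid W_1]$. The drift of $\mathcal Q_B$ satisfies
\[
\E[G_1Be^{W_1'\gamma}]=\E[\cM(\gamma)\,\mathbb G(U_1f_B(W_1))],
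\]
and $\E[U_1^2f_B(W_1)^2]\le C$ by Assumption \ref{a:cond}. By the Cameron--Martin formula, adding the drift changes the law of $\cM$ by a density with second moment at most $C$. Cauchy--Schwarz gives $\Pr\{T_B(\lambda)\in I_\lambda\}\le C\sqrt u$, and Lemma \ref{lem:quant} gives $\Delta_n\le C\ell^{-3}$.
\end{proof}

The design in Theorem \ref{thm:fail} needs instruments that fit many values at a small $\ell_1$-cost.

\begin{lem}\label{lem:interp}
There is an absolute integer $C_0$ with the following property. For integers $k,b\ge1$, let $D=bk$ and $J=C_0k2^b$. There are $v_1,\dots,v_D\in\{-1,1\}^J$ such that every $y\in[-1,1]^D$ can be written as $y_j=v_j'\beta$, $j\le D$, with $\|\beta\|_1\le4\sqrt k$ and $\|\beta\|_\infty\le4/\sqrt k$.
\end{lem}

\begin{proof}
Draw $\sigma_1,\dots,\sigma_{C_0k}$ independently and uniformly from $\{-1,1\}^k$, and consider the seminorm $N(z):=(C_0k)^{-1}\sum_l|\sigma_l'z|$. For a Euclidean unit vector $z$, Khintchine's inequality gives $\E N(z)\in[1/\sqrt3,1]$. The summands are sub-Gaussian, so $N(z)\in[1/2,5/4]$ except with probability $2e^{-cC_0k}$, where $c$ is absolute. For large $C_0$, some outcome has this property on a $1/8$-net of the sphere with at most $17^k$ points. For that outcome, $N\le10/7$ on the sphere, and hence $N\ge1/2-10/56\ge1/4$ there.

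Put $t:=4/(C_0\sqrt k)$. The convex set $\{\sum_lx_l\sigma_l:\|x\|_\infty\le t\}$ has support function $tC_0kN(z)\ge\sqrt k\|z\|_2$, so it contains $[-1,1]^k$.

Arrange $y$ as a $b\times k$ array, and write its $u$-th row as $\sum_lx_{ul}\sigma_l$ with $|x_{ul}|\le t$. For each $l$, write $(x_{ul}/t)_{u\le b}$ as a convex combination $\sum_s\omega_{ls}s$ of the vectors $s\in\{-1,1\}^b$. Index the $J$ coordinates by pairs $(l,s)$. Give the vector $v_{(u,i)}$ the entries $s_u\sigma_{li}$, and set $\beta_{(l,s)}:=t\omega_{ls}$. Then $v_{(u,i)}'\beta=\sum_lx_{ul}\sigma_{li}=y_{ui}$, $\|\beta\|_1=4\sqrt k$ and $\|\beta\|_\infty\le t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
In this proof $C$ is absolute. Let $\epsilon\le1/64$ be a constant, to be chosen in Step 4 as a function of $\alpha$. Let $U_i=1$ with probability $1-\epsilon$, and $U_i=-(1-\epsilon)/\epsilon$ otherwise. The design has many small cells. The maximization locates cells whose residuals are all positive, and the symmetric multipliers cannot reproduce them.

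\emph{Step 1: the design.} Take $K_0\ge24C_0$ and set
\[
k:=\Big\lfloor\min\Big(\frac p{24C_0},\ell^2\Big)\Big\rfloor,\quad
b:=\Big\lfloor\log_2\frac p{12C_0k}\Big\rfloor,\quad
L:=\big\lfloor4(\ell^2/k)^{1/6}\big\rfloor,\quad
m:=\frac{\log L}{4\epsilon},\quad\kappa:=\frac{L^3}\epsilon.
\]
Take $D$, $J$ and the $v_j$ from Lemma \ref{lem:interp}. Then $k,b\ge1$, $L\ge4$, $m\ge16$, $3J\le p/4$ and $\kappa\sqrt k\le64\ell/\epsilon$. Moreover,
\begin{equation}\label{eq:DL}
\ell^2\lambda_{n,p}^2=H(p,\ell^2)\le CD\log L.
\end{equation}
To see this when $p\le24C_0\ell^2$, note that $k\asymp p$ and $H(p,\ell^2)\le p+p\log(1+\ell^2/p)\le Ck\log L$. Otherwise $k\asymp\ell^2$ and $H(p,\ell^2)\le\ell^2+\ell^2\log(1+p/\ell^2)\le Ckb$. By \eqref{eq:H} and \eqref{eq:DL}, $D\log L\to\infty$.

There are $D$ groups of $L$ cells. An observation falls in each cell $(j,l)$ with probability $m/n$, and there
\[
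W_i=(1,\ v_j',\ v_j'\cos\phi_l,\ v_j'\sin\phi_l)',\qquad\phi_l:=2\pi l/L.
\]
Outside the cells, $W_i=0$. This defines a distribution for large $n$, because $kL^2\le16\ell^2$ and so $DLm\le C\epsilon^{-1}\ell^2\log p=o(n)$.

We shall use coefficients $\gamma=(\ell,\kappa\beta_0',\kappa\beta_1',\kappa\beta_2')'$, with $\beta_0,\beta_1,\beta_2$ from Lemma \ref{lem:interp}. They satisfy
\begin{equation}\label{eq:cost}
\|\gamma\|_1\le\ell+12\kappa\sqrt k\le769\,\ell/\epsilon,
\end{equation}
which is at most $r$ for large $K_0$.

If $a<\infty$, we enforce $\|\gamma\|_\infty\le a$ by repeating instruments and splitting each coefficient equally among the copies. This changes neither $W_i'\gamma$ nor $\|\gamma\|_1$. The first instrument needs $\lceil\ell/a\rceil\le p/4$ copies. The others need repetition only if $4\kappa/\sqrt k>a\ge1$. In that case $k<4\kappa\sqrt k\le256\ell/\epsilon$, so for large $n$ we have $k=\lfloor p/(24C_0)\rfloor$ and $b=1$. Taking $\lceil4\kappa/(a\sqrt k)\rceil$ copies of each then uses at most $48C_0\kappa\sqrt k/a\le C\ell/(\epsilon a)$ coordinates, which is at most $p/4$ for large $K_0$. Finally, pad $W_i$ with zeros to dimension $p$.

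\emph{Step 2: good cells.} Call a cell good if it contains at least $m/4$ positive residuals and no negative one. We claim that, with probability tending to one, at least $D/2$ groups contain a good cell.

Assign locations to the positive and negative residuals from two independent i.i.d.\ sequences. Compare the sample with one that uses independent Poisson$(n/2)$ and Poisson$(2\epsilon n)$ numbers of terms from these sequences. With probability tending to one, the comparison sample has fewer positive and more negative residuals. Its good cells are then good in the actual sample.

In the comparison sample, the cell counts are independent Poisson variables with means $m/2$ and $2\epsilon m=(\log L)/2$. Each cell is therefore good with probability at least $L^{-1/2}/2$. The groups independently lack a good cell with probability at most $e^{-\sqrt L/2}\le1/e$. By Chebyshev's inequality, more than $D/2$ groups lack one with probability at most $Ce^{-\sqrt L/2}/D\to0$. This proves the claim.

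With probability tending to one, the cells also contain at most $2DLm$ observations in total. We work on the intersection of these two events.

\emph{Step 3: the sample statistic.} Select a good cell $l_j$ in each group $j$ that has one. By Lemma \ref{lem:interp}, choose the $\beta$'s so that $(v_j'\beta_0,v_j'\beta_1,v_j'\beta_2)$ equals $(-1,\cos\phi_{l_j},\sin\phi_{l_j})$ in these groups and $(-1,0,0)$ in the others.

The rescaled weights $a_i:=\exp(W_i'\gamma-\ell)$ equal one in the selected cells and $1/n$ outside all cells. Since $1-\cos(2\pi/L)\ge8/L^2$, in the remaining cells they are at most $e^{-8L/\epsilon}\le\epsilon^2/(32L^2)$. The selected cells contain $N\ge Dm/8$ observations, all with $U_i=1$. For large $n$, every other observation has $|a_iU_i|\le1$, and these terms sum to at most $Dm\epsilon/(16L)+1/\epsilon\le N/2$. Hence
\[
Q_{n,0}(\gamma)\ge\frac{N/2}{\sqrt{3N/2}}\ge\frac{\sqrt{Dm}}7.
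\]
By \eqref{eq:DL} and \eqref{eq:cost}, there is $c_0>0$ depending only on $\epsilon$ such that $c_0\lambda_{n,p}\|\gamma\|_1\le\sqrt{Dm}/21$. Thus
\begin{equation}\label{eq:Tlow}
T_{n,0}(\lambda)\ge2\sqrt{Dm}/21\qquad\text{for all }\lambda\le c_0\lambda_{n,p}.
\end{equation}

\emph{Step 4: the bootstrap statistic.} Let $\zeta_j$ be the supremum over $\R^p$ of the bootstrap process computed from the $n_j$ observations of group $j$ alone. Define $\zeta_0$ likewise from the observations outside all cells. By Cauchy--Schwarz, $\sup_\gamma Q^*_{n,0,0}(\gamma)^2\le\sum_{j=0}^D\zeta_j^2$. Condition on the data and on the $|\eta_i|$, so that the signs of the $\eta_iU_i$ are independent and symmetric. The weights are constant outside the cells, so $\E^*\zeta_0^2\le1$.

Consider a group with $n_j\ge1$. Within it, $W_i'\gamma=x_i'\vartheta$ for some $\vartheta\in\R^3$, where $x_i=(1,\cos\phi_l,\sin\phi_l)'$ in cell $l$. By shifting the intercept, we may assume that the vector with entries $u_i=|\eta_iU_i|e^{x_i'\vartheta}$ has unit length. Rounding each $u_i$ down to a multiple of $1/n_j$ changes the signed sum by at most one. The rounded vector is determined by which of $n_j^2$ affine inequalities in $\vartheta$ hold, so it takes at most $(n_j^2+1)^3$ values. Hoeffding's inequality and a union bound give $\E^*\zeta_j^2\le C\log(2+n_j)$.

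Markov's inequality, concavity of the logarithm and $\sum_jn_j\le2DLm$ now give, for all $\lambda\ge0$,
\[
c^*_{\alpha,0}(\lambda)^2\le\frac C\alpha D\log(2+2Lm)\le\frac C\alpha\,\epsilon\log(1/\epsilon)\,Dm.
\]
Choose $\epsilon$ so that the right side is at most $Dm/21^2$. Comparison with \eqref{eq:Tlow} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Given the data and the $|\eta_i|$, the variables $\eta_iU_{i,B_n}$ have independent symmetric signs. By Hoeffding's inequality, their self-normalized sum with any given weights satisfies $\E^*\exp(\xi^2/4)\le3$. Using this in place of Lemma \ref{lem:sn}, the proof of \eqref{eq:max1} applies under $\Pr^*$ to every data set. Take $x=1\vee\log(1/\alpha)$ and use \eqref{eq:H}. With bootstrap probability at least $1-\alpha$, we obtain $Q^*_{n,B_n,0}(\gamma)\le\lambda_n(1+\|\gamma\|_1)$ for all $\gamma$. Hence $c^*_{\alpha,B_n}(\lambda_n)\le\lambda_n$.

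By the martingale property and \eqref{eq:mix},
\[
n^{-1/2}\sum_iU_{i,B_n}e^{W_i'\gamma_n}=O_p(1)+t_n\big\{\E[G_ibe^{W_i'\gamma_n}]+o_p(1)\big\}.
\]
Since $t_n\le\sqrt n$, we also have $n^{-1}\sum_iU_{i,B_n}^2e^{2W_i'\gamma_n}=O_p(1)$. Thus $Q_{n,B_n}(\gamma_n)/\lambda_n\to\infty$ in probability, and so does $T_{n,B_n}(\lambda_n)/\lambda_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cal}]
Let $\widehat\pi$ and $\pi$ be the distributions on $\Lambda$ proportional to $e^{\tau\widehat\rho}$ and $e^{\tau\rho}$. Differentiating along the segment from $\rho$ to $\widehat\rho$ gives $\sum_\lambda|\widehat\pi(\lambda)-\pi(\lambda)|\le2\tau\max_\lambda|\widehat\rho-\rho|$. By \eqref{eq:D3}, $\E\max_\lambda|\widehat\rho-\rho|\le|\cB|\Delta_n$. Since $\pi$ is nonrandom, a second use of \eqref{eq:D3} gives
\begin{equation}\label{eq:mixture}
\Big|\Pi_n(B)-\sum_\lambda\pi(\lambda)\cR(\lambda,B)\Big|\le(2\tau|\cB|+1)\Delta_n\qquad(B\in\cB_0).
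\end{equation}
For $B=0$ the sum equals $\alpha$. For $B\in\cB$ it is at least
\[
\sum_\lambda\pi(\lambda)\rho(\lambda)=\frac1\tau\Big\{\log\sum_\lambda e^{\tau\rho(\lambda)}+\sum_\lambda\pi(\lambda)\log\pi(\lambda)\Big\}\ge\max_\lambda\rho(\lambda)-\frac{\log|\Lambda|}\tau.
\]
Under the gap condition, a maximizer of $\widehat\rho$ differs from that of $\rho$ only if $\max_\lambda|\widehat\rho-\rho|\ge1/(2\tau)$. This has probability at most $2\tau|\cB|\Delta_n$. So \eqref{eq:mixture} holds with $\pi$ equal to the point mass at the maximizer of $\rho$, which proves the last claim.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Ageev, A. A. and M. I. Sviridenko (2004): ``Pipage rounding: a new method of constructing algorithms with proven performance guarantee,'' \emph{Journal of Combinatorial Optimization}, 8, 307--328.
\item Berbee, H. C. P. (1979): \emph{Random Walks with Stationary Increments and Renewal Theory}, Mathematical Centre Tracts 112, Amsterdam.
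\item Beskos, A., O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead (2006): ``Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes,'' \emph{Journal of the Royal Statistical Society B}, 68, 333--382.
\item Bierens, H. J. (1990): ``A consistent conditional moment test of functional form,'' \emph{Econometrica}, 58, 1443--1458.
\item Borell, C. (1975): ``The Brunn--Minkowski inequality in Gauss space,'' \emph{Inventiones Mathematicae}, 30, 207--216.
\item Chen, X., S. Lee, M. H. Seo and M. Song (2025): ``Inference for parameters identified by conditional moment restrictions using a generalized Bierens maximum statistic,'' \emph{Review of Economics and Statistics}; arXiv:2008.11140.
\item Chernozhukov, V., D. Chetverikov and K. Kato (2013): ``Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors,'' \emph{Annals of Statistics}, 41, 2786--2819.
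\item Chernozhukov, V., D. Chetverikov and K. Kato (2016): ``Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings,'' \emph{Stochastic Processes and their Applications}, 126, 3632--3651.
\item Ding, J., K. Yang and X. Guo (2026): ``Unified bootstrap inference with high-dimensional weak instruments in time series,'' arXiv:2612.36553.
\item Gin\'e, E., F. G\"otze and D. M. Mason (1997): ``When is the Student $t$-statistic asymptotically standard normal?'' \emph{Annals of Probability}, 25, 1514--1531.
\item Kashin, B. S. (1977): ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Mathematics of the USSR-Izvestiya}, 11, 317--333.
\item Lin, X. and X. Song (2026): ``Uniform inference for parameters identified by conditional quantile restrictions,'' arXiv:2609.23303.
\item McSherry, F. and K. Talwar (2007): ``Mechanism design via differential privacy,'' \emph{48th IEEE Symposium on Foundations of Computer Science}, 94--103.
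\item Mendelson, S. and G. Schechtman (2004): ``The shattering dimension of sets of linear functionals,'' \emph{Annals of Probability}, 32, 1746--1770.
\item Pinelis, I. (1994): ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Annals of Probability}, 22, 1679--1706.
\item Pisier, G. (1981): ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\item Su, Z.-Y. and X. Sun (2026): ``Optimal high-dimensional martingale CLTs over rectangles,'' arXiv:2611.27929.
\item Tan, F. and L. Zhu (2019): ``Integrated conditional moment test and beyond: when the number of covariates is divergent,'' arXiv:1905.08011.
\item Zrnic, T. and M. I. Jordan (2023): ``Post-selection inference via algorithmic stability,'' \emph{Annals of Statistics}, 51; arXiv:2011.09462.
\end{list}

\end{document}
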